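\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\dv}{div}

\title[Universality of the Reduced Cost]
{On Universality of the Reduced Cost\\ in Optimal $L^2$-Control Problems in Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider optimal control in the coefficients of a linear elliptic equation on a bounded Lipschitz domain in $\R^N$, $N\ge2$. The skew-symmetric part of the control is unbounded, so one control may have many states. We ask how the least cost of a control can vary along a convex set of controls. For any data that are not both zero, there is a natural open interval of values with the following property. Every lower semicontinuous function on a compact convex subset of a Banach space, with values in a compact subinterval, is exactly the least cost along some affine family of skew-symmetric matrices. These matrices have a common majorant in all $L^p$, $p<\infty$. For zero right-hand side and nonzero target we characterize the costs of such families completely. We also show that the sets of parameters where the state is not unique are exactly the $F_\sigma$ sets. Finally, for convex control constraints, we prove the optimality system of Horsin, Kogut and Wilk in all directions where its bilinear form is defined, and we show that there may be no nonzero skew-symmetric direction of this kind.
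\end{abstract}

\maketitle

This paper is devoted to the optimal control problem (OCP)
\begin{equation}\label{ocp}
\left\{
\begin{array}{c}
\displaystyle\text{Minimize }\ I(S,y)=\|y-y_d\|^2_{L^2(\Omega)}+\int_\Omega S\nabla y\cdot\nabla y\,dx\\[1ex]
\text{subject to }\ -\dv\big((S+K)\nabla y\big)=f\ \text{ in }\Omega,\quad y\in H^1_0(\Omega),\\[1ex]
S\in\cS,\quad K\in Q,
\end{array}
\right.
\end{equation}
which was introduced by Horsin and Kogut \cite{HK} and studied further by Horsin, Kogut and Wilk \cite{HKW}. Here $\Omega\subset\R^N$, $N\ge2$, is a bounded Lipschitz domain, $f\in H^{-1}(\Omega)$, and $y_d\in L^2(\Omega)$. The set $\cS$ is an $L^2$-compact set of uniformly bounded and uniformly elliptic symmetric matrices, and $Q$ is a compact convex set of skew-symmetric matrices with entries in $L^2(\Omega)$.

Zhikov \cite{Zh} showed that the state equation can have more than one weak solution. His example is three-dimensional and has a point singularity. For the identity matrix $S$, he also proved uniqueness when $\|K\|_{L^p}=o(p)$, and Surnachev \cite{Su} extended this to exponentially integrable $K$. Despite the lack of uniqueness, problem \eqref{ocp} has optimal pairs, although these need not be limits of optimal pairs with bounded coefficients \cite{HK}. Optimality conditions are derived under additional hypotheses in \cite{HK,HKW}.

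Gradient methods and first order conditions both compare a control with its neighbours on a segment. The object they act on is the \emph{reduced cost}
\begin{equation}\label{j}
j(K)=\inf\big\{I(S,y)\ :\ S\in\cS,\ y\in H^1_0(\Omega),\ -\dv((S+K)\nabla y)=f\big\}.
\end{equation}
It is therefore natural to ask: \emph{which functions arise as the restriction of $j$ to a segment, or to a compact convex set?} The non-uniqueness examples just mentioned concern one matrix at a time, and we have not found this question in the literature.

There are two evident restrictions. The function $j$ is lower semicontinuous, which is the reason why optimal pairs exist, and its values lie between
\begin{equation}\label{bounds}
j_*=\inf_{S\in\cS,\ y\in H^1_0(\Omega)}I(S,y)\qquad\text{and}\qquad j^*=\sup_{K\in L^2}j(K).
\end{equation}
One has $j_*<j^*$ unless $f$ and $y_d$ both vanish. Our main result, Theorem~\ref{main}, says that away from these two values there is no other restriction. If $T$ is a compact convex subset of a Banach space and $\Phi$ is lower semicontinuous on $T$, with $j_*<\min\Phi\le\sup\Phi<j^*$, then there is an injective affine map $t\mapsto K(t)$ such that
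\[
j(K(t))=\Phi(t)\qquad\text{for every }t\in T.
\]
The matrices $K(t)$ have a common majorant in $\bigcap_{p<\infty}L^p(\Omega)$, and they can be made to coincide outside a set of arbitrarily small measure. Thus the cost along a segment can be continuous and nowhere differentiable, or discontinuous on a dense set. By contrast, $j$ is Lipschitz continuous in bounded directions.

For $f=0$ and $y_d\ne0$ we also settle the endpoints: the costs of such families are exactly the lower semicontinuous functions with values in $(j_*,j^*]$ (Theorem~\ref{char}). Moreover, for any fixed $S$, the sets of parameters $t$ for which the state is not unique are exactly the $F_\sigma$ subsets of $T$ (Theorem~\ref{fsigma}). For instance, along a suitable segment the Dirichlet problem is uniquely solvable if and only if $t$ is irrational. These results include the case $N=2$, for which the simulations in \cite{HKW} left the existence of non-variational solutions undecided.

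In Section~\ref{s2} we introduce an auxiliary OCP, in which a penalized fictitious control acts on the set where the coefficient is still to be chosen. This is a distributed counterpart of the fictitious boundary controls of \cite{HKW}. In Sections~\ref{s3} and~\ref{s4} we show that the fictitious control can be replaced by a laminate of shear layers, together with a new fictitious control on a much smaller set. The laminate is affine in $t$, but the penalty it reproduces can approximate any positive continuous function of $t$. In Section~\ref{s5} we iterate this replacement and use each step to raise the cost towards $\Phi$.

Several of the tools are borrowed. The enhancement of diffusion by shear is classical (see \cite{FP}), and so are hierarchical laminates and their use in realizing prescribed conductivity functions \cite{Mi}. Laminates of infinite rank produce singular solutions in \cite{AFS}, and the successive removal of a flux defect follows the pattern of \cite{MS}. Thin highly conducting structures give a universality theorem for limits of diffusion energies in \cite{CS}, and fractal singular sets give Lavrentiev gaps in \cite{BDS}. The additional difficulty here is that constructing solutions only bounds $j$ from above. We also need a matching lower bound for \emph{all} weak solutions, for all $t$ at once.

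Finally, Section~\ref{s6} concerns the optimality system of \cite[Section~4]{HKW}. For convex $\cS$ and $Q$ we prove it without the structural hypotheses used there, for every competitor for which its bilinear form is defined at the optimal state. We then show that this may exclude every competitor with a different skew-symmetric part, and that any nonempty closed subset of $T$ can be the set of optimal parameters. In these last two statements we do not impose the normalization $0\in Q$ of \cite{HK,HKW}; Remark~\ref{zero} treats that case.

\section{Notation and Preliminaries}\label{s1}

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and we use the operator norm for matrices. The space $H^1_0(\Omega)$ carries the norm $\|\nabla y\|_2$, and $\langle\cdot,\cdot\rangle$ is its duality with $H^{-1}(\Omega)$. Integrals without a domain are taken over $\Omega$. The Lebesgue measure and the characteristic function of a set $U$ are $|U|$ and $\chi_U$.

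Fix $0<\alpha\le\beta$. Let $\mathfrak M_\alpha^\beta$ be the set of measurable symmetric matrices with eigenvalues in $[\alpha,\beta]$ a.e.\ in $\Omega$. Throughout, $\cS$ is a nonempty subset of $\mathfrak M_\alpha^\beta$ that is compact in $L^2$. It may be a single matrix, or the class $\mathfrak A_{ad,1}$ of \cite{HKW}. Let $\cK^p$ be the space of skew-symmetric matrices with entries in $L^p(\Omega)$. We denote the coordinate vectors by $e_1,\dots,e_N$ and define a constant skew-symmetric matrix $J$ by
\[
J\xi=\xi_2e_1-\xi_1e_2 .
\]

Let $A=S+K$ with $S\in\mathfrak M_\alpha^\beta$ and $K\in\cK^2$. A \emph{weak solution} of $-\dv(A\nabla y)=F$ is a distributional solution in $H^1_0(\Omega)$. For each $F\in H^{-1}(\Omega)$ there is a weak solution with
\begin{equation}\label{energy}
\int S\nabla y\cdot\nabla y\le\langle F,y\rangle,\qquad\text{and hence}\qquad\|\nabla y\|_2\le\alpha^{-1}\|F\|_{H^{-1}}.
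\end{equation}
To see this, truncate $K$, apply the Lax--Milgram lemma, and take a weak limit \cite{Zh}. If $K$ is bounded, this is the only weak solution. As in \cite{HKW}, we let $L(A)$ be the space of weak solutions with $F=0$, and we put
\[
D(A)=\{y\in H^1_0(\Omega):\dv(K\nabla y)\in H^{-1}(\Omega)\},\qquad
[y,\varphi]_A=-\langle\dv(K\nabla y),\varphi\rangle
\]
for $y\in D(A)$ and $\varphi\in H^1_0(\Omega)$.

\begin{definition}
A \emph{laminate} is a finite rooted tree in which each non-terminal vertex has a direction, equal to $1$ or $2$, and its children have positive weights with sum $1$. The products of the weights along the branches define a probability $\Pp$ on the set $Z$ of leaves, with mean $\E$. For $u:Z\to\R$ and a vertex $\nu$, let $u_\nu$ be the conditional mean of $u$ over the leaves below $\nu$. We say that $u$ is \emph{of type $i$} if $u_{\nu'}=u_\nu$ whenever $\nu'$ is a child of a vertex $\nu$ whose direction is not $i$.
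\end{definition}

Induction on the height of the tree gives
\begin{equation}\label{prod}
\E(uw)=\E u\,\E w\qquad\text{if $u$ is of type $1$ and $w$ is of type $2$.}
\end{equation}
A function of type $i$ behaves like a rapidly oscillating function of $x_i$ alone. We need the following form of this standard fact.

\begin{proposition}\label{real}
For each laminate there are measurable maps $\zeta_m:\Omega\to Z$ such that the functions $u^m=u\circ\zeta_m$ have the following properties as $m\to\infty$.
\begin{enumerate}
\item[(i)] $\int hu^m\to\E u\int h$ for $h\in L^1(\Omega)$.
\item[(ii)] Let $u$ be of type $i$ with $\E u=0$, and let $h\in L^p(\Omega)$, $p\in\{2,4\}$. Then the $L^p$-distance from $hu^me_i$ to $\{\nabla\varphi:\varphi\in C_0^\infty(\Omega)\}$ tends to zero.
\item[(iii)] For the same $u$, for $h\in L^2(\Omega)$ and for $k\ne i$, we have $\partial_k(hu^m)\to0$ in $H^{-1}(\Omega)$.
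\end{enumerate}
The convergences are uniform for $u$ in bounded sets and $h$ in compact sets.
\end{proposition}

\begin{proof}
We may assume $\E u=0$ in (i) as well. Each of the three quantities to be estimated is a seminorm in $h$ and in $u$, bounded by $C\|h\|\max|u|$ for any choice of $\zeta_m$. So it suffices to treat finitely many $u$ and countably many $h\in C_0^\infty(\Omega)$, and the uniformity then follows.

We use induction on the height, height zero being trivial. Let the root have direction $i_0$. Let $\theta_\nu$ be the $1$-periodic characteristic functions of a partition of $[0,1)$ into intervals whose lengths are the weights of the children $\nu$ of the root. Let $\zeta^\nu_m$ be the maps for the subtree at $\nu$, and put $\zeta_{n,m}(x)=\zeta_m^\nu(x)$ where $\theta_\nu(nx_{i_0})=1$. Then
\[
h\,u\circ\zeta_{n,m}=h\,\gamma(nx_{i_0})+\sum_\nu h\,\theta_\nu(nx_{i_0})\,(u-u_\nu)\circ\zeta_m^\nu,
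\qquad\gamma=\sum_\nu u_\nu\theta_\nu .
\]
For fixed $n$, the induction hypothesis applies to each term of the sum as $m\to\infty$.

The function $\gamma$ has mean zero, so the integral of the first term tends to zero as $n\to\infty$. If $u$ is of type $i\ne i_0$, then $\gamma=0$. If $i=i_0$ and $\Gamma$ is a periodic primitive of $\gamma$, then
\[
h\gamma(nx_i)e_i=\nabla\big(n^{-1}h\Gamma(nx_i)\big)+O(1/n),\qquad
\partial_k\big(h\gamma(nx_i)\big)=\gamma(nx_i)\partial_kh\quad(k\ne i).
\]
The last function tends to zero weakly in $L^2(\Omega)$, hence strongly in $H^{-1}(\Omega)$. A diagonal sequence of the maps $\zeta_{n,m}$ has the required properties.
\end{proof}

\section{Setting of the Auxiliary Optimal Control Problem}\label{s2}

Put $\cN=\|f\|_{H^{-1}}^2+\|y_d\|_2^2$. In this section the constants $C$ depend only on $\Omega$, $\alpha$ and $\beta$. We start with the elementary properties of the quantities \eqref{j} and \eqref{bounds}.

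\begin{proposition}\label{basic}
\begin{enumerate}
\item[(i)] Suppose that $K_n\to K$ in $\cK^2$, $F_n\to0$ in $L^1(\Omega;\R^N)$, $S_n\in\cS$, $y_n\in H^1_0(\Omega)$, and $-\dv((S_n+K_n)\nabla y_n+F_n)=f$. Then $j(K)\le\liminf I(S_n,y_n)$. The infimum in \eqref{j} is attained, and $j$ is lower semicontinuous on $\cK^2$.
\item[(ii)] For $K,K'\in\cK^2$ we have $j(K)\le C\cN$ and $|j(K)-j(K')|\le C\cN\|K-K'\|_\infty$.
\item[(iii)] We have $j^*=\sup_{\cK^\infty}j$, and $j_*<j^*$ if $\cN>0$. If $f=0$, then $j(K)=j^*=\|y_d\|_2^2$ for all $K\in\cK^\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We may assume that $I(S_n,y_n)$ has a finite limit, that $S_n\to S\in\cS$ a.e., and that $y_n\rightharpoonup y$ in $H^1_0(\Omega)$. Then $y$ is a weak solution for $S+K$. Since $S_n^{1/2}\nabla y_n\rightharpoonup S^{1/2}\nabla y$ in $L^2$, we get $I(S,y)\le\lim I(S_n,y_n)$. All three claims follow.

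(ii) The first bound follows from \eqref{energy}. For the second one we may therefore assume $\|K-K'\|_\infty\le1$. Let $(S,y)$ attain $j(K)$. Use \eqref{energy} to solve $-\dv((S+K')\nabla z)=\dv((K'-K)\nabla y)$. Then $y+z$ is a state for $S+K'$, and $\|\nabla z\|_2\le C\cN^{1/2}\|K-K'\|_\infty$. This bounds $j(K')-j(K)$, and we conclude by symmetry.

(iii) The first claim follows from (i) and the density of $\cK^\infty$ in $\cK^2$. If $f=0$, then $y=0$ is always a state, and it is the only one for bounded $K$. This gives the last claim. If $y_d=0$ and $f\ne0$, then $j_*=0<j(0)$. Finally, let $y_d\ne0$. For $K=nx_2J$ the equation reads $-\dv(S\nabla y)+n\partial_1y=f$. Its solutions are bounded in $H^1_0(\Omega)$, and each weak limit as $n\to\infty$ satisfies $\partial_1y=0$, hence vanishes. So $j^*\ge\|y_d\|_2^2=I(S,0)>j_*$.
\end{proof}

For $S\in\cS$ we write $s=S_{22}$, so that $\alpha\le s\le\beta$. Given $K\in\cK^\infty$, a measurable set $U\subset\Omega$, and a number $\lambda>0$, we put $A=S+K$ and consider the problem
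\begin{equation}\label{aux}
\left\{
\begin{array}{c}
\displaystyle\text{Minimize }\ I(S,y)+\lambda\int sv^2\\[1ex]
\text{subject to }\ -\dv(A\nabla y+ve_1)=f,\quad y\in H^1_0(\Omega),\\[1ex]
v\in L^2(\Omega),\quad v=0\ \text{ outside }U.
\end{array}
\right.
\end{equation}
We call $v$ the fictitious control. Let $V(K,U,\lambda)$ be the infimum in \eqref{aux} over all such pairs $(y,v)$ and all $S\in\cS$.

\begin{proposition}\label{V}
\begin{enumerate}
\item[(i)] For fixed $S$, problem \eqref{aux} has a unique solution $(y,v)$, and there is a unique $\psi\in H^1_0(\Omega)$ such that
\begin{gather}
\int\nabla\psi\cdot A\nabla h=-\int\big(S\nabla y\cdot\nabla h+(y-y_d)h\big)\quad\forall\,h\in H^1_0(\Omega),\label{adj}\\
\lambda sv=-\chi_U\partial_1\psi.\label{opt}
\end{gather}
Moreover,
\begin{equation}\label{apr}
\|\nabla y\|_2^2+\|\nabla\psi\|_2^2+\lambda\|v\|_2^2\le C\cN .
\end{equation}
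For fixed $U$, the triple $(y,v,\psi)\in H^1_0\times L^2\times H^1_0$ depends continuously on $(S,K,\lambda)\in\cS\times\cK^\infty\times(0,\infty)$.
\item[(ii)] For fixed $U$, the function $V$ is continuous on $\cK^\infty\times(0,\infty)$, and it is nondecreasing and concave in $\lambda$. We have $V(K,U,\lambda)\le j(K)$, and $V(K,\Omega,\lambda)\to j_*$ as $\lambda\to0$.
\item[(iii)] If $K_n\in\cK^\infty$, $K_n\to K$ in $\cK^2$, and $|U_n|/\lambda_n\to0$, then $j(K)\le\liminf V(K_n,U_n,\lambda_n)$. In particular, $V(K,U,\lambda)\to j(K)$ as $\lambda\to\infty$ for bounded $K$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The cost is a coercive, strictly convex quadratic function of $v$, so there is a unique minimizer. Define $\psi$ by \eqref{adj}. The derivative of the cost in a direction $\dot v$ is $2\int_U(\partial_1\psi+\lambda sv)\dot v$, which gives \eqref{opt}. Comparing with $v=0$ and taking $h=\psi$ in \eqref{adj}, we obtain \eqref{apr}.

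The pair $(y,\psi)$ solves the following system, with $G=y_d$ and $F=f$:
\begin{gather*}
\int\big(\nabla\psi\cdot A\nabla h+S\nabla y\cdot\nabla h+yh\big)=\langle G,h\rangle,\\
\int\nabla\varphi\cdot A\nabla y-\int_U(\lambda s)^{-1}\partial_1\psi\,\partial_1\varphi=\langle F,\varphi\rangle .
\end{gather*}
For arbitrary $F,G\in H^{-1}(\Omega)$, subtract the two equations with $(h,\varphi)=(y,\psi)$, and then use the first one with $h=\psi$. This gives $\|\nabla y\|_2+\|\nabla\psi\|_2\le C(\|F\|_{H^{-1}}+\|G\|_{H^{-1}})$. Apply this estimate to the difference of two solutions. The right-hand sides then consist of differences of coefficients multiplied by fixed $L^2$-functions, and the continuity follows by dominated convergence.

(ii) The continuity follows from (i) and the compactness of $\cS$. As a function of $\lambda$, $V$ is an infimum of nondecreasing affine functions. The choice $v=0$ gives $V\le j$. Since $\partial_1$ is injective on $H^1_0(\Omega)$, the set $\partial_1L^2(\Omega)$ is dense in $H^{-1}(\Omega)$. Hence, for $U=\Omega$, the states in \eqref{aux} are dense in $H^1_0(\Omega)$. This gives the limit as $\lambda\to0$.

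(iii) The optimal fictitious controls satisfy $\|v_n\|_1^2\le C\cN|U_n|/\lambda_n$, so Proposition~\ref{basic}(i) applies.
\end{proof}

\section{On Laminates with a Prescribed Resistance}\label{s3}

From now on, $T$ is a nonempty compact convex subset of a Banach space, and $C_+(T)$ is the set of strictly positive continuous functions on $T$ with the uniform topology. Functions on a laminate may depend on $t\in T$, but the tree and its weights do not.

\begin{definition}
A \emph{conductor} is a laminate with two functions $\kappa$ and $g$, both continuous in $t$, such that $\kappa$ is affine in $t$ and, for every $t$,
\begin{gather*}
g\ \text{ is of type }1,\qquad\kappa,\ \kappa g,\ \kappa^2g\ \text{ are of type }2,\\
\E\kappa=\E(\kappa g)=0,\qquad\E(\kappa^2g)=1 .
\end{gather*}
Its \emph{resistance} is $\rho=\E g$. By \eqref{prod}, $\rho=\E(\kappa^2g^2)\in C_+(T)$.
\end{definition}

One should think of $\kappa J$ as the coefficient. A small gradient $ge_1$ is accompanied by a transversal oscillation $\kappa ge_2$, which in turn produces the current $\kappa^2ge_1$.

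\begin{proposition}\label{dense}
The resistances of conductors are dense in $C_+(T)$.
\end{proposition}

\begin{proof}
Let $\mathcal R$ be the closure in $C_+(T)$ of the set of resistances.

Step~1. Let $\ell$ be a continuous affine function on $T$. Take a root of direction $2$ with four leaves of equal weight, on which $\kappa=\ell,-\ell,1,-1$, and put $g=2/(1+\ell^2)$. This is a conductor of resistance $2/(1+\ell^2)$.

Replacing $(\kappa,g)$ by $(c^{-1/2}\kappa,cg)$ multiplies a resistance by the constant $c>0$. Next, attach two conductors to a new root with weights $1/2$. If the root has direction $1$, the result is a conductor of resistance $(\rho_1+\rho_2)/2$. If it has direction $2$, put $\rho=2/(\rho_1^{-1}+\rho_2^{-1})$ and multiply $g$ by $\rho/\rho_k$ on the $k$-th subtree. Then $g$ has mean $\rho$ on both subtrees and $\E(\kappa^2g)=1$, so the result is a conductor of resistance $\rho$. Consequently, both $\mathcal R$ and $\mathcal R^{-1}=\{1/\rho:\rho\in\mathcal R\}$ are closed convex cones in $C_+(T)$.

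Step~2. Let $B>0$ be continuous and integrable on $\R^n$. Then every positive continuous function on a compact subset of $\R^n$ is a uniform limit of finite positive combinations of the functions $B((x-x_0)/\delta)$. Indeed, extend it to a nonnegative continuous function with compact support, convolve with the normalized dilates of $B$, and take Riemann sums.

We use this twice. With $B(x)=1/(1+x^2)$, it shows that $\cosh\ell\in\mathcal R$ for every continuous affine $\ell$. Hence $1/\sum_{k=1}^n\cosh\ell_k\in\mathcal R^{-1}$ for all continuous affine $\ell_1,\dots,\ell_n$. With $B(x)=1/\sum_k\cosh x_k$, it then shows that $\mathcal R^{-1}$ contains every polynomial in $\ell_1,\dots,\ell_n$ that is positive on $T$. By the Stone--Weierstrass theorem, $\mathcal R^{-1}=C_+(T)$.
\end{proof}

Proposition~\ref{dense} gives no control of the size of $\kappa$. We recover such control by placing the conductor at a large depth $d$ in another laminate. It is essential that the constant $\Lambda$ below depends neither on the function $\lambda$ nor on $\gamma$ and $d$.

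\begin{proposition}\label{cell}
For $1\le p<\infty$ and $0<\e\le1/2$ there are constants $\Lambda(p,\e)\ge1$ with the following property. Let $0<\underline\lambda\le1$, let $\lambda\in C_+(T)$ satisfy $\lambda\ge\underline\lambda$, and let $\gamma>0$. Then for every sufficiently large integer $d$ there exist a laminate with a distinguished leaf $z_*$, a number $\iota>0$, and functions $a,b,\kappa,g$ on $Z$, continuous in $t$ and with $\kappa$ affine in $t$, such that:
\begin{enumerate}
\item[(i)] the function $r=\E(\kappa^2g^2)$ belongs to $C_+(T)$, and $|r-\lambda|\le\gamma$;
\item[(ii)] with $q=\kappa^2g+\iota\chi_{\{z_*\}}$, the functions $a-1$, $g$ are of type $1$, the functions $b-1$, $\kappa$, $\kappa g$, $q-1$ are of type $2$, and all six have mean zero;
\item[(iii)] $\kappa a=\kappa b=0$ on $Z$, and $\kappa=b=g+ra=0$ at $z_*$;
\item[(iv)] $\E(a-1)^2+\E(b-1)^2+r^{-1}\E g^2\le6\e^2$;
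\item[(v)] $\Pp(z_*)\le2^{-d^2}$ and $\iota^2\,\Pp(z_*)=\e^{-2d}$;
\item[(vi)] $\big(\E\max_{t}|\kappa|^p\big)^{1/p}<\Lambda(p,\e)\,\underline\lambda^{-1/2}$ for all $1\le p<\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Proposition~\ref{dense}, fix a conductor whose resistance $\rho$ is within $\gamma/2$ of $\lambda-\underline\lambda/2$. Given $d\ge2$, denote its functions by $(\kappa_d,g_d)$ and put $r_d=\rho$. For $1\le l<d$, put $r_l=2^{-l-1}\underline\lambda$. Let $(\kappa_l,g_l)$ be the conductor with a root of direction $2$ and two leaves of equal weight, on which $\kappa_l=\pm r_l^{-1/2}$ and $g_l=r_l$. Set
\[
R_l=r_1+\dots+r_l,\qquad\eta_l=2^{-l(l+1)/2},\qquad\mu_l=(2^l-1)\e^{-2l},
\]
with $R_0=0$ and $\eta_0=1$.

Step~1. The root of the tree is $P_0$. For $1\le l\le d$, the vertex $P_{l-1}$ has direction $2$ and two children: a vertex $G_l$ of weight $\e^22^{-l}$, and a leaf $B_l$. The vertex $G_l$ has direction $1$ and two children: the vertex $P_l$ of weight $2^{-l}$, and the root $C_l$ of the $l$-th conductor. The vertex $z_*=P_d$ is a leaf. Identifying a vertex with the set of leaves below it, we have
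\[
\Pp(P_l)=\e^{2l}\eta_l^2,\qquad\Pp(C_l)=(2^l-1)\e^{2l}\eta_l^2=(\eta_{l-1}-\eta_l)^2/\mu_l .
\]
Put $b=\chi_{B_1}/\Pp(B_1)$, $\iota=1/(\e^{2d}\eta_d)$, and
\[
(a,\kappa,g)=
\begin{cases}
\big(1/\eta_{l-1},\ 0,\ -R_{l-1}/\eta_{l-1}\big)&\text{at }B_l,\\
\big(0,\ \mu_l^{1/2}\kappa_l,\ g_l/(\eta_{l-1}-\eta_l)\big)&\text{below }C_l,\\
\big(1/\eta_d,\ 0,\ -R_d/\eta_d\big)&\text{at }z_*.
\end{cases}
\]
Then $\E(\chi_{C_l}\kappa^2g^2)=r_l$. Hence $r=R_d=\rho+(\frac12-2^{-d})\underline\lambda\ge\underline\lambda/4$. This gives (iii), (v) and, for large $d$, (i).

Step~2. Downward induction on $l$ gives the following conditional means:
\[
\begin{array}{c|ccc}
&a&g&q\\ \hline
P_l&1/\eta_l&-R_l/\eta_l&1/(\e^{2l}\eta_l)\\
C_l&0&r_l/(\eta_{l-1}-\eta_l)&1/(\e^{2l}\eta_l)\\
G_l&1/\eta_{l-1}&-R_{l-1}/\eta_{l-1}&1/(\e^{2l}\eta_l)\\
B_l&1/\eta_{l-1}&-R_{l-1}/\eta_{l-1}&0
\end{array}
\]
The means of $\kappa$ and $\kappa g$ vanish at all these vertices, and $b$ vanishes below $G_1$. So each of $a$, $g$ has equal means at $G_l$ and $B_l$, while each of $b$, $\kappa$, $\kappa g$, $q$ has equal means at $P_l$ and $C_l$. Below $C_l$, the types are correct by the definition of a conductor. The first row with $l=0$ gives the total means. This proves (ii).

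Step~3. We have $\E(b-1)^2=\e^2/(2-\e^2)\le\e^2$. Since $\Pp(B_l)\le\Pp(P_{l-1})$ and $\mu_l^{-1}\le\e^{2l}$,
\[
\E(a-1)^2=\E a^2-1\le\sum_{l=1}^d\e^{2l}\le2\e^2,\qquad
\E g^2\le\sum_{l=1}^d\e^{2l}\big(R_l^2+\E g_l^2\big),
\]
where $\E g_l^2$ is taken in the $l$-th conductor. For $l<d$ the bracket is at most $\underline\lambda^2/2\le2r$. For $l=d$ it is bounded independently of $d$ and $t$. So $\E g^2\le3\e^2r$ for large $d$, which proves (iv).

Finally, $|\kappa|\le2(2/\e)^l\underline\lambda^{-1/2}$ below $C_l$ for $l<d$. The same bound holds for $l=d$ when $d$ is large, because $\mu_d^{1/2}\le2^{d/2}\e^{-d}$ and the last conductor is fixed. Since $\Pp(C_l)\le2^{-l(l-1)}$, property (vi) holds with
\[
\Lambda(p,\e)=1+2\Big(\sum_{l\ge1}(2/\e)^{pl}\,2^{-l(l-1)}\Big)^{1/p}.\qedhere
\]
\end{proof}

\section{Auxiliary OCPs with Laminated Coefficients and their Asymptotic Analysis}\label{s4}

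Let $K:T\to\cK^\infty$ be continuous, let $U\subset\Omega$ be measurable, and assume that $|K(t)|\le M$ a.e.\ in $U$ for all $t$. Take a laminate from Proposition~\ref{cell} and its maps $\zeta_m$ from Proposition~\ref{real}. Define
\begin{equation}\label{new}
K^m(t)=K(t)+\chi_U\kappa^m(t)J,\qquad U^m=\{x\in U:\zeta_m(x)=z_*\}.
\end{equation}
The next theorem is the main analytic step. Its last assertion bounds the cost of all weak solutions from below, whatever is added later on the set $U^m$ within the stated bound.

\begin{theorem}\label{step}
There is a constant $C_0=C_0(\Omega,\alpha,\beta,M)$ such that, for each fixed $\lambda'>0$,
\begin{align}
V(K^m(t),U^m,\lambda')&\le V\big(K(t),U,r(t)+\e^{-2d}\lambda'\big)+C_0\cN\e+o(1),\label{up}\\
j(K^m(t))&\ge j(K(t))-C_0\cN\e-o(1),\label{top}\\
j(K^m(t)+\widehat kJ)&\ge V(K(t),U,r(t))-C_0\cN\e-o(1).\label{low}
\end{align}
Here $\widehat k$ is any function that vanishes outside $U^m$ and satisfies $\|\widehat k\|_4\le1$. The terms $o(1)$ tend to zero as $m\to\infty$, uniformly in $t$ and $\widehat k$.
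\end{theorem}

\begin{proof}
Write $A=S+K(t)$ and $A^m=S+K^m(t)$. These matrices are bounded uniformly in $m$, $t$ and $S$. By Proposition~\ref{V}(i), the functions to which we apply Proposition~\ref{real} range over compact sets as $(t,S)$ ranges over $T\times\cS$. The same holds for the states with $v=0$, which correspond to $U=\emptyset$ in \eqref{aux}. All terms $o(1)$ below are therefore uniform in $(t,S)$. The constants in $O(\cdot)$ depend only on $\Omega,\alpha,\beta,M$.

Step~1. We prove \eqref{up} and \eqref{top}. Let $(y,v)$ be either the solution of \eqref{aux} with $\lambda=r+\e^{-2d}\lambda'$, or the admissible pair with $v=0$. In both cases $\|\nabla y\|_2^2+r\|v\|_2^2=O(\cN)$. Put
\[
X=v(\kappa g)^me_2,\qquad Y=\chi_U\big(\partial_1y\,(a-1)^m+sv\,g^m\big)e_1,\qquad v_m=\iota\chi_{U^m}v .
\]
Propositions~\ref{real}(i) and~\ref{cell} give $\|Y\|_2=O(\cN^{1/2}\e)+o(1)$ and
\begin{equation}\label{X}
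X\rightharpoonup0\ \text{ in }L^2,\qquad\int SX\cdot X=r\int sv^2+o(1).
\end{equation}
By Proposition~\ref{real}(ii), there are $y_m\in H^1_0(\Omega)$ with $\nabla y_m=\nabla y+X+Y+o(1)$ in $L^2$. Since $X+Y\rightharpoonup0$, Rellich's theorem gives $y_m=y+o(1)$ in $L^2(\Omega)$. Using $\kappa a=0$, we compute
\[
\chi_U\kappa^mJ(\nabla y+X+Y)=\big(\chi_U\partial_2y\,\kappa^m+v(\kappa^2g)^m\big)e_1-sX .
\]
Hence, up to $o(1)$ in $L^2$,
\begin{multline*}
(A^m\nabla y_m+v_me_1)-(A\nabla y+ve_1)\\
=AY+v(\kappa g)^m(Ae_2-se_2)+\big(\chi_U\partial_2y\,\kappa^m+v(q-1)^m\big)e_1 .
\end{multline*}
The second component of $Ae_2-se_2$ vanishes, and the functions $\kappa g$, $\kappa$, $q-1$ are of type $2$ with mean zero. By Proposition~\ref{real}(iii), the divergence of the last two terms is $o(1)$ in $H^{-1}(\Omega)$. Also $\|AY\|_2\le(\beta+M)\|Y\|_2$, because $Y$ vanishes outside $U$.

Let $\widehat y_m$ be the weak solution of $-\dv(A^m\nabla\widehat y_m+v_me_1)=f$. The constant in \eqref{energy} does not depend on the skew-symmetric part, so $\|\nabla(\widehat y_m-y_m)\|_2=O(\cN^{1/2}\e)+o(1)$. Together with \eqref{X}, this gives
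\[
I(S,\widehat y_m)=I(S,y)+r\int sv^2+O(\cN\e)+o(1).
\]
Moreover, $\int sv_m^2=\e^{-2d}\int sv^2+o(1)$ by Proposition~\ref{cell}(v). Minimizing over $S$, we obtain \eqref{up} from the first choice of $(y,v)$ and \eqref{top} from the second.

Step~2. We construct test functions on which $\widehat k$ has no effect in the limit. Let $(S,w)$ attain $j(K^m(t)+\widehat kJ)$. Then $\|\nabla w\|_2^2=O(\cN)$ by Proposition~\ref{basic}(ii). For $\varphi\in H^1_0(\Omega)$ put
\[
\Pi^m\varphi=\nabla\varphi+\chi_U\big(\partial_1\varphi\,(a+g/r-1)^me_1+\partial_2\varphi\,(b-1)^me_2\big).
\]
By Proposition~\ref{cell}(iii), the first two components of $\Pi^m\varphi$ vanish on $U^m$. Thus $J\Pi^m\varphi=0$ there.

Fix $\varphi\in C_0^\infty(\Omega)$. By Proposition~\ref{real}, there are $\varphi_m\in C_0^\infty(\Omega)$ such that $\nabla\varphi_m=\Pi^m\varphi+o(1)$ in $L^4$ and $\langle f,\varphi_m\rangle=\langle f,\varphi\rangle+o(1)$. We have
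\[
\Big|\int\widehat k\,\nabla\varphi_m\cdot J\nabla w\Big|\le\|\widehat k\|_4\,\|J\nabla\varphi_m\|_{L^4(U^m)}\|\nabla w\|_2=o(1).
\]
Testing the equation for $w$ with $\varphi_m$ therefore yields
\begin{equation}\label{test}
\int\Pi^m\varphi\cdot A^m\nabla w-\langle f,\varphi\rangle=o(1),
\end{equation}
uniformly in $t$, $\widehat k$ and $(S,w)$. The left-hand side is a linear functional of $\varphi\in H^1_0(\Omega)$ whose norm is bounded uniformly in $m$ and in these parameters. So \eqref{test} holds uniformly for $\varphi$ in compact subsets of $H^1_0(\Omega)$.

Step~3. We prove \eqref{low}. For the matrix $S$ of Step~2, let $(y,v,\psi)$ be the triple of Proposition~\ref{V}(i) with $\lambda=r$. Put again $X=v(\kappa g)^me_2$, so that \eqref{X} holds. By \eqref{opt}, $\chi_U\partial_1\psi/r=-sv$. Hence \eqref{apr} and Proposition~\ref{cell}(iii), (iv) give
\[
\|\Pi^m\psi-\nabla\psi\|_2=O(\cN^{1/2}\e)+o(1),\qquad\chi_U\kappa^mJ\Pi^m\psi=sX .
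\]
Since $\Pi^m\psi=\nabla\psi$ outside $U$, it follows that, in $L^2$,
\[
(A^m)^{\top}\Pi^m\psi=A^{\top}\nabla\psi-sX+O(\cN^{1/2}\e)+o(1).
\]
The functions $\psi$ range over a compact set, so we may take $\varphi=\psi$ in \eqref{test}. The state equation in \eqref{aux} and relation \eqref{opt} give $\langle f,\psi\rangle=\int\nabla\psi\cdot A\nabla y-r\int sv^2$. With $h=w-y$, we obtain
\[
\int\nabla\psi\cdot A\nabla h=\int sX\cdot\nabla w-r\int sv^2+O(\cN\e)+o(1).
\]
By Proposition~\ref{real}(iii), $\dv(SX-sX)=o(1)$ in $H^{-1}(\Omega)$. By \eqref{X}, $\int SX\cdot\nabla y=o(1)$. So we may replace $\int sX\cdot\nabla w$ by $\int SX\cdot\nabla h$. Expanding the cost with the help of \eqref{adj}, we find that, up to $O(\cN\e)+o(1)$,
\begin{align*}
I(S,w)&=I(S,y)-2\int\nabla\psi\cdot A\nabla h+\int S\nabla h\cdot\nabla h+\|h\|_2^2\\
&\ge I(S,y)+2r\int sv^2+\int S(\nabla h-X)\cdot(\nabla h-X)-\int SX\cdot X\\
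&\ge I(S,y)+r\int sv^2\ \ge\ V(K(t),U,r(t)).
\end{align*}
This is \eqref{low}.
\end{proof}

\begin{remark}\label{sum}
Let $(f^k,y_d^k)_{k\ge1}$ be a sequence of data with $\sum_k\cN^k<\infty$. Let $j$, $V$, $j_*$ and $\cN$ denote the sums over $k$ of the corresponding quantities. Since $0\le V^k\le j^k\le C\cN^k$, these series converge uniformly in all arguments. The objects \eqref{new} and the constant $C_0$ do not depend on the data. Hence Proposition~\ref{V}(ii), (iii), Theorem~\ref{step}, and the lower semicontinuity of $j$ remain valid for the sums.
\end{remark}

\section{On Affine Families of Controls with a Prescribed Cost}\label{s5}

\begin{definition}
A \emph{dominated affine family} is an affine map $K$ on $T$ that is continuous into $\cK^p$ for every $p<\infty$ and for which there is $k^*\in\bigcap_{p<\infty}L^p(\Omega)$ with $|K(t)|\le k^*$ a.e., for every $t\in T$.
\end{definition}

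We can now state the main result.

\begin{theorem}\label{main}
Let $\Phi:T\to\R$ be lower semicontinuous, with $\Phi>j_*$ on $T$. Assume one of the following:
\begin{enumerate}
\item[(A)] $\sup_T\Phi<j^*$;
\item[(B)] $f=0$ and $\Phi\le j^*$ on $T$.
\end{enumerate}
Then for every $\delta>0$ there is an injective dominated affine family $K$ such that
\[
j(K(t))=\Phi(t)\qquad\forall\,t\in T .
\]
Moreover, $\|K(t)-K(t')\|_2\le\delta$ for all $t,t'\in T$, and the matrices $K(t)$ coincide outside a set of measure at most $\delta$.
\end{theorem}

\begin{proof}
We may assume that $\delta<\min\{1,|\Omega|\}$.

Step~1. We fix the parameters. In case (A), use Proposition~\ref{basic}(iii) to choose $K_0\in\cK^\infty$ with $j(K_0)>\sup\Phi$. In case (B), put $K_0=0$. Choose $\sigma>0$ such that $\min\Phi-2\sigma>j_*$ and, in case (A), $j(K_0)>\sup\Phi+2\sigma$. For $n\ge0$ put
\[
\sigma_n=2^{-n}\sigma,\qquad\Phi_n(t)=\min_{t'\in T}\big(\Phi(t')+n\|t-t'\|\big)-2\sigma_n .
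\]
The functions $\Phi_n$ are continuous, they converge pointwise to $\Phi$, and
\[
\Phi_n+\sigma_n\le\Phi_{n+1}<\Phi .
\]
The function $\Phi_0$ is a constant larger than $j_*$. Let $C_0$ be the constant of Theorem~\ref{step} for $M=\|K_0\|_\infty$. Choose $\e_n\in(0,1/2]$ with $C_0\cN\e_n\le\sigma_n/4$.

We shall construct continuous affine maps $K_n:T\to\cK^\infty$, decreasing measurable sets $U_n$, and numbers $\lambda_n\in(0,1]$, such that $K_n(t)=K_0$ on $U_n$ and, for all $t$,
\begin{gather}
V(K_n(t),U_n,\lambda_n)<\Phi_n(t),\label{i1}\\
j(K_n(t))>\sup\Phi+2\sigma_n\quad\text{in case (A)},\label{i2}\\
\Lambda(n+3,\e_n)\,\lambda_n^{-1/2}\,|U_n|^{1/(n+3)}\le2^{-n-2}\delta\quad\text{if }n\ge1.\label{i3}
\end{gather}
For $n=0$, take $U_0=\Omega$ and $\lambda_0$ small; then \eqref{i1} holds by Proposition~\ref{V}(ii).

Step~2. We pass from $n$ to $n+1$. The function $\lambda\mapsto V(K_n(t),U_n,\lambda)$ is concave and nondecreasing, and its limit at infinity is $j(K_n(t))$. This limit exceeds $\Phi_n(t)$: in case (A) by \eqref{i2}, and in case (B) because it equals $j^*$. A concave nondecreasing function is strictly increasing as long as it is below its supremum. So, by \eqref{i1}, there is a unique $\lambda(t)>\lambda_n$ with
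\[
V(K_n(t),U_n,\lambda(t))=\Phi_n(t).
\]
By this strict monotonicity and the continuity of $V$ and $\Phi_n$, the function $\lambda(\cdot)$ is continuous.

Apply Proposition~\ref{cell} to this function, with $\underline\lambda=\lambda_n$ and $\e=\e_n$. Put $\lambda_{n+1}=\e_n^{3d}$, and define $K_{n+1}$, $U_{n+1}$ by \eqref{new} from $K_n$, $U_n$. Thus
\[
K_{n+1}(t)=K_n(t)+k_n(t)J,\qquad k_n(t)=\chi_{U_n}\kappa^m(t),
\]
and $k_n(t)=0$ on $U_{n+1}$. It remains to choose $\gamma$, $d$ and $m$, in this order.

By uniform continuity, for small $\gamma$ and all large $d$, both $V(K_n(t),U_n,r(t))$ and $V(K_n(t),U_n,r(t)+\e_n^d)$ are within $\sigma_n/4$ of $\Phi_n(t)$ for all $t$. Fix such a $\gamma$, and take $d$ so large that in addition
\[
\Lambda(n+4,\e_{n+1})\,\e_n^{-3d/2}\big(2^{1-d^2}|\Omega|\big)^{1/(n+4)}\le2^{-n-3}\delta .
\]
Since $|U^m|\to\Pp(z_*)|U_n|$, inequality \eqref{i3} holds at rank $n+1$ for large $m$. We also take $m$ so large that the terms $o(1)$ in Theorem~\ref{step}, with $\lambda'=\lambda_{n+1}$, are at most $\sigma_n/4$. Then \eqref{up} and \eqref{top} give \eqref{i1} and \eqref{i2} at rank $n+1$. Estimate \eqref{low} gives
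\begin{equation}\label{i4}
j(K_{n+1}(t)+\widehat kJ)\ge\Phi_n(t)-\sigma_n
\quad\text{if }\ \widehat k=0\text{ outside }U_{n+1},\ \ \|\widehat k\|_4\le1.
\end{equation}
Finally, if $n\ge1$, then Propositions~\ref{real}(i) and~\ref{cell}(vi), together with \eqref{i3}, give for large $m$
\begin{equation}\label{i5}
\big\|\max_{t\in T}|k_n(t)|\big\|_{n+3}\le2^{-n-2}\delta .
\end{equation}

We make one adjustment at the first passage. For $n=0$ nothing depends on $t$, so we carry out the construction with a one-point parameter set. This gives a matrix $K_1$ independent of $t$. Choose disjoint sets $W_i\subset\Omega\setminus U_1$, $i\ge1$, of positive measure, with total measure at most $\delta/2$. Choose linear functionals $\ell_i$ of norm at most one that separate the points of $T$. Replace $K_1$ by
\[
K_1(t)=K_1+c\sum_{i\ge1}\ell_i(t)\chi_{W_i}J .
\]
For small $c>0$ the strict inequalities \eqref{i1} and \eqref{i2} at rank $1$ persist, and $\|K_1(t)-K_1(t')\|_2\le\delta/2$. The induction continues from this map. We use \eqref{i4} only for $n\ge1$.

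Step~3. We pass to the limit. By \eqref{i3}, $|U_n|\le\delta/2<1$ for $n\ge1$, and $|U_n|/\lambda_n\to0$. In particular, \eqref{i5} also holds in every $L^p$-norm with $p\le n+3$. Each $k_n$ is bounded uniformly in $t$. Therefore
\[
K(t)=K_1(t)+\sum_{n\ge1}k_n(t)J
\]
converges in every $\cK^p$, $p<\infty$, uniformly in $t$. It is a dominated affine family, with $k^*=\max_t\|K_1(t)\|_\infty+\sum_{n\ge1}\max_t|k_n(t)|$. It is injective because it equals $K_1(t)$ on the sets $W_i$. It does not depend on $t$ outside $U_1\cup\bigcup_iW_i$, and $\|K(t)-K(t')\|_2\le\delta$.

Proposition~\ref{V}(iii) and \eqref{i1} give $j(K(t))\le\Phi(t)$. On the other hand, for $n\ge1$ the function $\widehat k=\sum_{l>n}k_l(t)$ is allowed in \eqref{i4}. So $j(K(t))\ge\Phi_n(t)-\sigma_n$. Letting $n\to\infty$ completes the proof.
\end{proof}

\begin{theorem}\label{char}
Let $f=0$ and $y_d\ne0$. A function $\Phi$ on $T$ equals $j\circ K$ for some dominated affine family $K$ if and only if it is lower semicontinuous and
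\[
j_*<\Phi(t)\le\|y_d\|_2^2\qquad\forall\,t\in T.
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{main} and Proposition~\ref{basic}, we only have to exclude the equality $j(K)=j_*$ for $K\in\bigcap_{p<\infty}\cK^p$. Suppose that it holds, and let $(S,y)$ attain $j(K)$. Then $y$ minimizes $I(S,\cdot)$ on $H^1_0(\Omega)$, so
\[
-\dv(S\nabla y)=y_d-y\in L^2(\Omega).
\]
By Meyers' theorem (see \cite{Me}, and \cite{Gr} for Lipschitz domains), an $H^1_0$-solution of such an equation with $S\in\mathfrak M_\alpha^\beta$ has $\nabla y\in L^p$ for some $p>2$. Hence $K\nabla y\in L^2$, and $y$ may be used as a test function in the state equation. This gives $y=0$, and then $y_d=0$, a contradiction.
\end{proof}

The next result concerns the boundary value problem alone.

\begin{theorem}\label{fsigma}
Let $S\in\mathfrak M_\alpha^\beta$ and $E\subset T$. The following are equivalent:
\begin{enumerate}
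\item[(i)] $E$ is a countable union of closed sets;
\item[(ii)] $E=\{t:L(S+K(t))\ne\{0\}\}$ for some injective dominated affine family $K$;
\item[(iii)] the same equality holds for some continuous map $K:T\to\cK^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\cS=\{S\}$, $f^k=0$ and $y_d^k=2^{-k}u_k$, where $(u_k)$ is an orthonormal basis of $L^2(\Omega)$. Let $j$ and $j_*$ be the sums of Remark~\ref{sum}, and put $j^*=\sum_k\|y_d^k\|_2^2>j_*$. We have $j^k(K)\le\|y_d^k\|_2^2$. Since $L(S+K)$ is a linear space, equality holds exactly when $y_d^k$ is orthogonal to it in $L^2(\Omega)$. Hence
\[
L(S+K)\ne\{0\}\quad\Longleftrightarrow\quad j(K)<j^* .
\]
Under (iii), $E$ is thus the union of the closed sets $\{t:j(K(t))\le j^*-1/n\}$, which gives (i). Clearly (ii) implies (iii).

Finally, let $E=\bigcup_{n\ge1}E_n$ with closed sets $E_n$. The function
\[
\Phi=j^*-\tfrac12(j^*-j_*)\sum_{n\ge1}2^{-n}\chi_{E_n}
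\]
is lower semicontinuous, it takes values in $(j_*,j^*]$, and $E=\{\Phi<j^*\}$. The only facts about $j$ and $V$ used in case (B) of Theorem~\ref{main} are those listed in Remark~\ref{sum} and the equality $j=j^*$ on $\cK^\infty$. So that proof applies to the present $j$, and it gives (ii).
\end{proof}

\begin{remark}
Integrability to all finite powers cannot be replaced here by exponential integrability. Indeed, let $S$ be the identity matrix. By \cite[Theorem~4.1]{Su}, $L(S+K)=\{0\}$ whenever $\exp(c|K|)\in L^1(\Omega)$ for some $c>0$. For families of such matrices the set $E$ is empty, and the cost with $f=0$ and $\cS=\{S\}$ is constant.
\end{remark}

\section{Optimality System for the Original OCP and its Range of Validity}\label{s6}

The following system is derived in \cite[Section~4]{HKW} for limits of optimal solutions in perforated domains, under a geometric condition on the majorant of the controls and two further hypotheses. A direct argument gives it for every optimal pair, in all directions where the form $[y^0,\cdot\,]_A$ is defined.

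\begin{theorem}\label{os}
Let $\cS$ and $Q$ be convex, and let $(A^0,y^0)$, with $A^0=S^0+K^0$, be optimal for \eqref{ocp}. Then there is $\psi\in H^1_0(\Omega)$ such that
\begin{equation}\label{os1}
\dv\big((A^0)^{\top}\nabla\psi\big)=-2\dv(S^0\nabla y^0)+2(y^0-y_d)
\end{equation}
in the sense of distributions, and
\begin{equation}\label{os2}
\int(S-S^0)\nabla y^0\cdot(\nabla y^0+\nabla\psi)\ge[y^0,\psi]_{A^0}-[y^0,\psi]_A
\end{equation}
for every $A=S+K$ with $S\in\cS$, $K\in Q$ and $y^0\in D(A)$.
\end{theorem}

\begin{proof}
Write $\mathcal L_Az=-\dv(A\nabla z)$ for $z\in D(A)$, and let $I'$ be the derivative of $I(S^0,\cdot)$ at $y^0$. By optimality, $I'$ vanishes on $L(A^0)$. By \eqref{energy}, the rule $\mathcal L_{A^0}z\mapsto I'(z)$ therefore defines a bounded linear functional on all of $H^{-1}(\Omega)$. So there is $\psi\in H^1_0(\Omega)$ with
\[
I'(z)=-\langle\mathcal L_{A^0}z,\psi\rangle\qquad\forall\,z\in D(A^0).
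\]
Taking $z\in C_0^\infty(\Omega)$ gives \eqref{os1}.

Now let $y^0\in D(A)$. Put $F=\mathcal L_Ay^0-f\in H^{-1}(\Omega)$ and $A_\tau=A^0+\tau(A-A^0)$ for $0<\tau\le1$. Then $\mathcal L_{A_\tau}y^0=f+\tau F$. Let $z_\tau$ be a solution of $\mathcal L_{A_\tau}z_\tau=F$ that satisfies \eqref{energy}. The pair $(A_\tau,y^0-\tau z_\tau)$ is admissible, and its cost is
\begin{equation}\label{var}
I(S^0,y^0)+\tau\Big(\int(S-S^0)\nabla y^0\cdot\nabla y^0-I'(z_\tau)\Big)+O(\tau^2).
\end{equation}
Along a sequence $\tau\to0$, the functions $z_\tau$ converge weakly to a solution of $\mathcal L_{A^0}z=F$. Hence
\[
-I'(z_\tau)\to\langle F,\psi\rangle=\int(S-S^0)\nabla y^0\cdot\nabla\psi+[y^0,\psi]_A-[y^0,\psi]_{A^0},
\]
and \eqref{os2} follows from the optimality of $(A^0,y^0)$.
\end{proof}

Taking $S=S^0$ in \eqref{var}, which does not require $\cS$ to be convex, we see that for any optimal pair
\begin{equation}\label{lip}
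y^0\in D(S^0+K)\quad\Longrightarrow\quad j\big(K^0+\tau(K-K^0)\big)\le j(K^0)+O(\tau)\ \text{ as }\tau\downarrow0 .
\end{equation}
Combined with Theorem~\ref{main}, this shows that \eqref{os2} may say nothing about the skew-symmetric part of an optimal control.

\begin{theorem}\label{void}
Assume that $f$ and $y_d$ do not both vanish, and let $T_0\subset T$ be nonempty and closed. There is an injective dominated affine family $K$ such that, for problem \eqref{ocp} with $Q=K(T)$, the skew-symmetric parts of the optimal controls form exactly the set $K(T_0)$. If $T_0=\{t_0\}$, then in addition no optimal state belongs to $D(S+K(t))$ for any $S\in\cS$ and $t\ne t_0$.
\end{theorem}

\begin{proof}
Choose $j_*<c_0<c_1<j^*$. Apply Theorem~\ref{main} to the function equal to $c_0$ on $T_0$ and to $c_1$ elsewhere. This gives the first claim. If $T_0=\{t_0\}$, then $j$ jumps at $K(t_0)$ along every segment of $Q$ that starts there. Since $D(S+K(t))$ does not depend on $S$, the second claim follows from \eqref{lip}.
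\end{proof}

\begin{remark}\label{zero}
In \cite{HK,HKW} the controls are bounded entrywise by a matrix $A^*\in\cK^2$, and $Q$ contains the zero matrix. For a dominated affine family, both requirements are met if $Q$ is the convex hull of $K(T)\cup\{0\}$ and the entries of $A^*$ above the diagonal equal $k^*$. So Theorems~\ref{main}--\ref{fsigma} describe convex subsets of the admissible classes of those papers.

The obstruction of Theorem~\ref{void} also persists for such classes, except in the radial direction. Fix $S\in\cS$, and take $K$ from Theorem~\ref{fsigma} with $T=[0,1]$ and $E=\{0\}$. Let
\[
Q=\{\theta K(t):\theta,t\in[0,1]\},\qquad f=0,\qquad0\ne y_d\in L(S+K(0)).
\]
Then $j(K(0))<\|y_d\|_2^2$. For $t>0$, each $y\in D(S+K(t))$ is the only weak solution for its right-hand side, so \eqref{energy} gives $[y,y]_{S+K(t)}\ge0$. It follows that $L(S'+\theta K(t))=\{0\}$ for all $S'\in\cS$ and $\theta\ge0$, and hence $j(\theta K(t))=\|y_d\|_2^2$. Thus all optimal skew-symmetric parts are positive multiples of $K(0)$. By \eqref{lip}, no optimal state belongs to $D(S'+\theta K(t))$ with $\theta,t>0$.
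\end{remark}

\begin{thebibliography}{99}

\bibitem{AFS} K. Astala, D. Faraco and L. Sz\'ekelyhidi, Jr., \emph{Convex integration and the $L^p$ theory of elliptic equations}, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5), \textbf{7} (2008), 1--50.

\bibitem{BDS} A. Kh. Balci, L. Diening and M. Surnachev, \emph{New examples on Lavrentiev gap using fractals}, arXiv:1906.04639.

\bibitem{CS} M. Camar-Eddine and P. Seppecher, \emph{Closure of the set of diffusion functionals with respect to the Mosco-convergence}, Math. Models Methods Appl. Sci., \textbf{12} (2002), 1153--1176.

\bibitem{FP} A. Fannjiang and G. Papanicolaou, \emph{Convection enhanced diffusion for periodic flows}, SIAM J. Appl. Math., \textbf{54} (1994), 333--408.

\bibitem{Gr} K. Gr\"oger, \emph{A $W^{1,p}$-estimate for solutions to mixed boundary value problems for second order elliptic differential equations}, Math. Ann., \textbf{283} (1989), 679--687.

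\bibitem{HK} T. Horsin and P. I. Kogut, \emph{Optimal $L^2$-control problem in coefficients for a linear elliptic equation}, arXiv:1306.2513.

\bibitem{HKW} T. Horsin, P. I. Kogut and O. Wilk, \emph{Optimal $L^2$-control problem in coefficients for a linear elliptic equation. II. Approximation of solutions and optimality conditions}, arXiv:1510.08671.

\bibitem{Me} N. G. Meyers, \emph{An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations}, Ann. Scuola Norm. Sup. Pisa (3), \textbf{17} (1963), 189--206.

\bibitem{Mi} G. W. Milton, \emph{The Theory of Composites}, Cambridge University Press, Cambridge, 2002.

\bibitem{MS} S. Modena and L. Sz\'ekelyhidi, Jr., \emph{Non-uniqueness for the transport equation with Sobolev vector fields}, Ann. PDE, \textbf{4} (2018), Paper No. 18.

\bibitem{Su} M. D. Surnachev, \emph{On the uniqueness of a solution to a stationary convection-diffusion equation with a generalized divergence-free drift}, arXiv:1706.00389.

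\bibitem{Zh} V. V. Zhikov, \emph{Remarks on the uniqueness of a solution of the Dirichlet problem for second-order elliptic equations with lower-order terms}, Funct. Anal. Appl., \textbf{38} (2004), 173--183.

\end{thebibliography}

\end{document}
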